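# Decentralized Training with Fixed Parameter Ownership: The Heterogeneity Floor to Within One Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient methods such as Sparse Expert Synchronization (SPES) let each of $N$ nodes train one fixed part of a model. When the nodes hold different data, the known guarantee stops at an error floor. We ask how low any algorithm, with any choice of parts, can push this floor. We consider smooth, possibly nonconvex losses with mean-square gradient heterogeneity $\zeta^2$. Each node owns a subspace containing a fraction $\alpha$ of the directions, and the dimension is large compared with the number of steps.

For $1/N<\alpha<1$, we prove that the best floor for the squared gradient norm is $\zeta^2k/(N-k)$, with $k$ between $\lceil1/\alpha\rceil-1$ and $1/\alpha$. At $\alpha=1/N$ it is exactly $(N-1)\zeta^2$. Doubling the owned fraction to $2/N$ therefore lowers the floor to about $\zeta^2$. In contrast, every scheme that assigns experts or coordinates remains at $\Omega(N)\zeta^2$ with that budget, even if the assignment is random.

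The upper bound rests on a new estimator that reuses one Gaussian sketch on adaptively chosen vectors, with an asymptotically negligible increase in sketch size. The estimator uses exact arithmetic and a server that stores past messages.

## 1. Introduction

Decentralized pretraining methods such as DiLoCo (Douillard et al., 2023) keep gradients and optimizer states for the whole model on every node. SPES (Zhang et al., 2026) avoids this cost through *fixed ownership*: each node trains its own experts and reads the others as frozen weights. Its convergence bound contains a heterogeneity term that does not shrink with more rounds or a smaller step size. The SPES experiments sample every shard from one corpus. Participants who bring their own data would face this term in full.

Is the floor a defect of one algorithm, or the price of fixed ownership? A natural remedy is to give each parameter several random owners and average their gradients. However, the same owners are used in every round, so the iterates can overfit to them. We show that no algorithm based on experts or coordinates escapes this problem in the worst case.

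Random subspaces do escape it. We propose **R**eusable **O**rthogonalized **S**ubspace **E**stimation (**ROSE**), in which every node owns one random subspace for the entire run. With ROSE, owning only a fraction $\alpha$ of the directions costs as much as losing the data of $1/\alpha$ nodes. No algorithm can reduce this number by more than one.

Our results concern smooth losses, mean-square heterogeneity $\zeta^2$, and dimension $d$ large relative to the number of steps. We make three contributions.

**(i) A sketch that can be reused adaptively.** Each of $N$ nodes keeps a fixed linear sketch of size $\alpha d$. For $T$ adaptive rounds, we estimate the sum of their vectors $g_i$ with squared error at most $(1+o(1))\alpha^{-1}\sum_i\|g_i\|^2$. This requires $\alpha d\gg NT^3$, up to logarithms.

**(ii) The optimal floor, to within one node.** For $\alpha N>1$, ROSE reaches the floor $\zeta^2/(\alpha N-1)$. We prove a lower bound for all algorithms and ownership rules that differs only by replacing $1/\alpha$ with $\lceil1/\alpha\rceil-1$. It holds for convex losses with a common minimizer, even when nodes also report loss values.

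**(iii) A separation from expert ownership.** Let $\alpha N$ be an integer. The best deterministic ownership has floor exactly $\zeta^2(1-\alpha)/\alpha$. Random assignment of coordinates improves this by at most a factor $(2-\alpha)/(1-\alpha)$, when the initial optimality gap may be large. At fixed $\alpha$, neither benefits from additional nodes.

## 2. Related Work

**Memory-Efficient Decentralized Training.** SPES is the closest work. Its bound contains the term $12\zeta_\Phi^2$, where $\zeta_\Phi$ bounds the difference between an owner's gradient and the global gradient on an expert. Filippova et al. (2025) assign fixed parameter slices to nodes, Sani et al. (2026) replicate experts across workers, and Jovanović et al. (2026) use low-rank optimizer states. Shulgin and Richtárik (2024) identify an irreducible error in subnetwork training on quadratics. Yoon et al. (2025) study owner-only updates as a game. Methods that redraw their coordinates each round can remove heterogeneity bias (Mishchenko et al., 2020; Szlendak et al., 2022). We study what is achievable when ownership never changes.

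**Floors from Faulty Nodes.** Karimireddy et al. (2022) and Allouah et al. (2023) prove error floors and breakdown points for heterogeneous learning with Byzantine nodes. Our formulas have a similar form, although all our nodes are honest. Our descent argument is the standard one for biased gradients (Ajalloeian and Stich, 2020). One of our hard instances adapts the random-coordinate loss of Shalev-Shwartz et al. (2009).

**Adaptively Reused Sketches.** Linear sketches can be broken by adaptive inputs (Hardt and Woodruff, 2013). Generic defenses for $T$ scalar answers keep about $T$ independent copies (Ben-Eliezer et al., 2020) or about $\sqrt T$ copies (Hassidim et al., 2020). For our vector estimation task, the overhead is additive and polynomial in $N$ and $T$.

Our proof uses Gaussian conditioning, as in Silverstein (1985) and the analysis of approximate message passing (Bolthausen, 2014; Bayati and Montanari, 2011). Orthogonalization as a way to remove feedback appears in Ma and Ping (2017). Computing Gram–Schmidt coefficients from a small sketch appears in Balabanov and Grigori (2022). To our knowledge, the estimator below and its guarantee for arbitrary adaptive inputs are new.

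## 3. Training with Fixed Ownership

We define the model (Section 3.1), explain why replication alone fails (Section 3.2), and present ROSE (Section 3.3).

### 3.1. Preliminaries

We minimize $F=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, where node $i$ holds $f_i$. Throughout, $1/N\le\alpha<1$ and $N$ divides $d$.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Heterogeneity).** For every $\theta$,
$$
\frac1N\sum_{i=1}^N\|\nabla f_i(\theta)-\nabla F(\theta)\|^2\le\zeta^2+B^2\|\nabla F(\theta)\|^2 .
$$
The abstract and introduction describe the case $B=0$.

**Assumption 3 (Stochastic gradients).** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$. All lower bounds use exact gradients.

**Fixed Ownership.** Before training, an algorithm selects orthogonal projectors $P_1,\dots,P_N$, each of rank at most $\alpha d$. A *query* at $\theta$ returns $P_i\nabla f_i(\theta)$ and $f_i(\theta)$ for every $i$. The algorithm is otherwise arbitrary and may be randomized. Counting each local step as a query, this model includes local training, outer optimizers and expert merging.

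Ownership is *coordinate-aligned* if all $P_i$ are diagonal, as they are when nodes own experts. It may be deterministic, or drawn at random independently of the losses.

**The Floor.** A level $\varphi$ is *attainable* by a class of ownership rules if the following holds for every $L$ and $\Delta$. There is a query budget such that, for all large $d$, some algorithm in the class queries a point with $\|\nabla F\|^2<\varphi$. It must do so with probability at least $1/2$ on every instance satisfying Assumptions 1–2. The *floor* is the infimum of the attainable levels. We write
$$
\Lambda(n)=\frac{\zeta^2}{n-1-B^2}\quad\text{if }n>1+B^2,\qquad \Lambda(n)=\infty\quad\text{otherwise}.
$$

### 3.2. Overall Framework

Suppose an expert has $r$ owners whose gradients are averaged. Give it parameters $(z,y_1,\dots,y_N)$, and let
$$
f_i=\ell(r+1-z-y_i),\qquad \ell(0)=0,\qquad \ell'(t)=\min\{1,\max\{t,0\}\}.
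$$
The assumptions hold with $L=2$, $\zeta^2=2$, $B=0$ and $\Delta=r+1$.

Start from zero with step size at most $1/2$. Every owner keeps $y_i=z/r$, and the argument of its loss stays nonnegative. Hence $z\le r$ forever. Every other node keeps $y_i=0$ and slope one, so $\|\nabla F\|\ge1-r/N$ at every iterate. This happens whichever owners are drawn: the model fits them and then stops.

We therefore need a gradient estimate that stays accurate after the iterates have become dependent on the ownership. ROSE combines two sketches. A large sketch, reused in every round, supplies directions. A small holdout sketch, used in only one round, supplies their coefficients.

### 3.3. Reusable Orthogonalized Subspace Estimation

**Subspace Assignment.** Fix the number of rounds $T$ and a tolerance $\eta\in(0,1)$. Set
$$
h=\Big\lfloor\frac{\eta\alpha d}{8T}\Big\rfloor,\qquad m=\lfloor\alpha d\rfloor-Th .
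$$
Node $i$ receives a matrix $U_i\in\mathbb R^{d\times m}$ with $\mathcal N(0,1/m)$ entries. It also receives matrices $W_{i,1},\dots,W_{i,T}\in\mathbb R^{d\times h}$ with $\mathcal N(0,1/h)$ entries. All entries are independent. The node owns the span of all these columns.

**Local Computation.** In round $t$, let $g_{i,t}$ be the average of $H$ stochastic gradients of $f_i$ at $\theta^{(t)}$. The node accumulates and sends $U_i^\top g_{i,t}$ and $W_{i,\tau}^\top g_{i,t}$ for all $\tau\le T$. These depend on the gradient only through $P_ig_{i,t}$.

**Orthogonalized Synchronization.** Let $\mathrm{GS}(v_1,\dots,v_t)$ be the matrix of orthonormal vectors produced by Gram–Schmidt, skipping any vector in the span of its predecessors. For each node, the server computes
$$
Z_{i,t}=\mathrm{GS}(U_i^\top g_{i,1},\dots,U_i^\top g_{i,t}),\qquad
V_{i,t}=\mathrm{GS}(W_{i,t}^\top g_{i,1},\dots,W_{i,t}^\top g_{i,t}).
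$$
When $m,h\ge T$, these almost surely have the same number of columns. Starting from $\theta^{(1)}=0$, the server sets
$$
\widehat g_{i,t}=U_iZ_{i,t}\,V_{i,t}^\top W_{i,t}^\top g_{i,t},\qquad
\theta^{(t+1)}=\theta^{(t)}-\frac1{LN}\sum_{i=1}^N\widehat g_{i,t}. \tag{1}
$$
The usual estimate $U_iU_i^\top g_{i,t}$ uses the same directions $U_iZ_{i,t}$, with coefficients $Z_{i,t}^\top U_i^\top g_{i,t}$. Our analysis shows that the directions remain reliable under adaptivity, so only the coefficients need replacing.

**Efficiency Analysis.** Each node accumulates and uploads at most $\alpha d$ numbers per round. The server keeps all messages, at most $\alpha NdT$ numbers. Because the sketch is fixed and linear, a node can also maintain momentum in its own coordinates.

The construction can be applied independently to each of $M$ parameter blocks, such as experts. Theorem 1 then applies to each sufficiently large block with failure probability $\delta/M$, and the squared errors add.

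## 4. Main Results

### 4.1. Upper Bounds

**Theorem 1 (Adaptive reuse).** *There is an absolute constant $C$ with the following property. Let $\eta,\delta\in(0,1)$, and suppose*
$$
\alpha d\ge C\eta^{-3}NT^2\big(T+\log(NT/\delta)\big). \tag{2}
$$
*Let the vectors $g_{i,t}$ be arbitrary measurable functions of all earlier rounds' estimates and of randomness independent of the sketch matrices. With probability at least $1-\delta$, the estimates in (1) satisfy, for every $t\le T$,*
$$
\Big\|\sum_{i=1}^N(\widehat g_{i,t}-g_{i,t})\Big\|^2\le\frac{1+\eta}{\alpha}\sum_{i=1}^N\|g_{i,t}\|^2 .
$$

Thus the errors of different nodes add in squares, even when the inputs are chosen with knowledge of all earlier errors.

**Theorem 2 (Convergence).** *Suppose Assumptions 1–3 hold.*

*(a) Assume (2), and suppose $n:=\alpha N/(1+\eta)^3>1+B^2$. With probability at least $1-2\delta$, ROSE satisfies*
$$
\frac1T\sum_{t=1}^T\|\nabla F(\theta^{(t)})\|^2\le\frac{1}{n-1-B^2}\left(\zeta^2+\frac{2nL\Delta}{T}+\frac{3\sigma^2}{\eta\delta H}\right).
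$$

*(b) Let $r=\alpha N$ be an integer, and give every coordinate $r$ owners. Average their exact gradients and use step size $1/L$. If $\alpha/(1-\alpha)>B^2$, the same time average is at most $\Lambda(\frac1{1-\alpha})+O(L\Delta/T)$, with a constant depending on $\alpha$ and $B$.*

### 4.2. Lower Bounds

**Theorem 3 (Lower bounds for all algorithms).** *Consider any of the following cases.*

*(a) Ownership is arbitrary, and $s<1/\alpha$ is a positive integer. Put $p=s/N$, $n=1/p$ and $\beta=1-s\alpha$.*

*(b) Ownership is deterministic and coordinate-aligned, and at least $\beta d$ coordinates have all their owners in one set of $r<N$ nodes. Put $p=1-r/N$ and $n=1/p$. If $r=\alpha N$, this condition always holds with $1/\beta=(r+1)\binom Nr$.*

*(c) Ownership is random and coordinate-aligned, and $r=\alpha N$ is an integer. Put $p=1-\alpha$, $n=1/p^2$ and $1/\beta=2(r+1)\binom Nr^2$.*

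*Let $\beta d\ge72$, and let $\varphi>0$ satisfy $\varphi(n-1-B^2)\le\zeta^2$. For every algorithm making at most $\beta d/2$ queries, there are convex losses with a common minimizer that satisfy Assumptions 1–2 with*
$$
\Delta=\frac{2\varphi}{p^2L\sqrt\beta},
$$
*and on which, with probability at least $3/4$, every query has $\|\nabla F\|^2\ge\varphi$.*

**Theorem 4 (Deterministic subspaces).** *Fix any deterministic ownership and any $\alpha'\in(\alpha,1)$. Put $\varphi=\zeta^2(1-\alpha')/\alpha'$. For every algorithm making $J$ queries, there are quadratic losses satisfying Assumptions 1–2 with $B=0$ and $\Delta=\varphi/(2L)$ on which, with probability at least $3/4$, every query has*
$$
\|\nabla F\|^2\ge\varphi\Big(1-\frac{4NJ}{(1-\alpha/\alpha')d}\Big).
$$

### 4.3. Comparison of Ownership Rules

Take $s=\lceil1/\alpha\rceil-1$ in Theorem 3(a). Letting $T\to\infty$, $\eta\to0$ and $\alpha'\downarrow\alpha$ gives Table 1.

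**Table 1. Bounds on the floor.** The first three rows assume that $\alpha N$ is an integer. The last column uses $N=16$, $\alpha=1/8$ and $B=0$.

| Ownership | Lower bound | Upper bound | Example, in units of $\zeta^2$ |
|---|---|---|---|
| Deterministic coordinates | $\Lambda(\frac1{1-\alpha})$ | $\Lambda(\frac1{1-\alpha})$ | $7$ |
| Deterministic subspaces ($B=0$) | $\Lambda(\frac1{1-\alpha})$ | $\Lambda(\frac1{1-\alpha})$ | $7$ |
| Random coordinates | $\Lambda(\frac1{(1-\alpha)^2})$ | $\Lambda(\frac1{1-\alpha})$ | $49/15$ to $7$ |
| **Unrestricted** | $\Lambda(N/s)$ | $\Lambda(\alpha N)$ | $7/9$ to $1$ |

**Optimality.** The bounds in the last row are $\Lambda(N/k)$ at $k=s$ and at $k=1/\alpha\le s+1$. The two values of $k$ coincide in the limit $\alpha\uparrow1/s$.

**Consequences for SPES.** A constant fraction of the SPES parameters belongs to experts with a single owner. Theorem 3(b) with $r=1$ gives a worst-case floor of at least $(N-1)\zeta^2$ for this ownership pattern. No outer optimizer or merging rule avoids it. This is consistent with a floor stated in terms of $\zeta_\Phi$, because one owner's deviation can be $\sqrt{N-1}$ times the root-mean-square deviation.

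**The Value of a Second Owner.** Let $B=0$ and $N\ge3$. At $\alpha=1/N$, Theorems 2(b) and 3(a) show that the unrestricted floor is exactly $(N-1)\zeta^2$. At $\alpha=2/N$, it lies between $\frac{N-2}{N+2}\zeta^2$ and $\zeta^2$. With the same budget, coordinate-aligned ownership has floor at least $\frac{(N-2)^2}{4(N-1)}\zeta^2$. This separation already occurs with $L\Delta/\zeta^2$ polynomial in $N$.

**Breakdown.** Suppose $\zeta=0$. If $\alpha N>1+B^2$, the floor is zero. If $N/s\le1+B^2$, the instance of Theorem 3(a) prevents an algorithm from improving on its initial gradient norm in $\beta d/2$ queries.

## 5. Conclusion

We determined the high-dimensional heterogeneity floor of fixed ownership to within one node. For large $N$, approaching it requires subspaces that are both random and not aligned with the coordinates. ROSE does so by taking directions from a reused sketch and coefficients from a small holdout.

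**Limitations and Future Work.** The one-node gap remains open. ROSE needs condition (2), dense Gaussian matrices, exact arithmetic and the full message history. It accumulates gradients between synchronizations rather than taking local steps, and we have not tested it empirically. Our lower bounds concern worst-case losses, not a particular architecture. Theorem 3(c) uses an initial gap that grows with $\binom Nr$, so random coordinates may do better when the gap is smaller. Systems that can freely reassign all parameters are outside our model.

## Impact Statement

This is a theoretical study of training across participants with limited memory and different data. We foresee no direct harmful use.

# Appendix

Appendix A analyzes the estimator, Appendix B proves convergence, and Appendix C proves the lower bounds.

## A. Proof of Theorem 1

We use one published inequality (Davidson and Szarek, 2001, Theorem II.13). Consider an $n_1\times n_2$ matrix of independent standard Gaussians, with $n_1\ge n_2$. With probability at least $1-2e^{-u^2/2}$, all its singular values lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$.

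Set
$$
u=\sqrt{2\log(8NT/\delta)},\qquad \nu=\sqrt T+u,\qquad \rho=\nu\sqrt{NT/h}.
$$
For a large enough constant $C$, condition (2) gives
$$
m\ge(1-\eta/4)\alpha d,\qquad m\ge h\ge NT,\qquad \rho\le\eta/60 .
$$
We apply the singular value inequality at most $4NT$ times, for a total failure probability of at most $\delta$.

**1) Exposing the main sketches.** Let $q_{i,1},q_{i,2},\dots$ be the Gram–Schmidt vectors of the true sequence $g_{i,1},g_{i,2},\dots$. The server does not know them.

Condition on all holdout matrices and the outside randomness. Process the pairs $(t,i)$ in order. For each node we maintain two orthogonal projectors:

- $\Pi_i$ projects onto the span of the $q_{i,j}$ found so far.
- $\Sigma_i$ projects onto the span of their images $U_i^\top q_{i,j}$.

At each stage, the exposed parts of $U_i$ are $\Pi_iU_i$ and $U_i\Sigma_i$. We maintain the following invariant. Given everything exposed, the blocks $(I-\Pi_i)U_i(I-\Sigma_i)$ are independent across nodes. In orthonormal bases of the two complements, each block has independent $\mathcal N(0,1/m)$ entries. This holds initially, when both projectors are zero.

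All earlier estimates are functions of exposed quantities and holdout matrices. Hence the vectors of round $t$ are determined when that round begins. If $g_{i,t}$ lies in the range of $\Pi_i$, nothing new is exposed, and Gram–Schmidt skips both $g_{i,t}$ and $U_i^\top g_{i,t}$.

Otherwise, let $q$ be the new unit vector, and drop the index $i$. First expose
$$
w=(I-\Sigma)U^\top q .
$$
This is one row of the unexposed block, so its conditional law is $\mathcal N(0,(I-\Sigma)/m)$. It is nonzero almost surely. Since
$$
(I-\Sigma)U^\top g_t=\langle g_t,q\rangle w\quad\text{and}\quad\langle g_t,q\rangle>0,
$$
the new column of the server's matrix $Z_t$ is exactly $z=w/\|w\|$.

Next expose $Uz$, and put $\Pi^+=\Pi+qq^\top$. Its three components are as follows.

- For each earlier vector $q'$, we have $\langle q',Uz\rangle=0$, because $U^\top q'$ lies in the range of $\Sigma$.
- Along the new vector, $\langle q,Uz\rangle=\|w\|$.
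- The rest, $(I-\Pi^+)Uz$, is one column of the block that remains after removing the row $q$. Its conditional law is $\mathcal N(0,(I-\Pi^+)/m)$.

We have removed one row and one column, each along a direction determined by earlier information. By rotation invariance, the invariant persists.

Add to $(I-\Pi^+)Uz$ an auxiliary, conditionally independent vector with law $\mathcal N(0,\Pi^+/m)$. Call the sum $\gamma$. Its conditional law is $\mathcal N(0,I/m)$, and
$$
Uz=q+\gamma+\big[(\|w\|-1)q-\Pi^+\gamma\big]. \tag{3}
$$
At skipped steps, draw an unused independent $\gamma$. The conditional law of each $\gamma$ does not depend on the past. Therefore the $d\times NT$ matrix $\Gamma$ of all these vectors has independent $\mathcal N(0,1/m)$ entries.

**2) Bounding the direction errors.** The singular value inequality gives
$$
\|\Gamma\|\le\frac{\sqrt d+\sqrt{NT}+u}{\sqrt m}\le\sqrt{d/m}+\rho .
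$$
Apply it also, conditionally, to each $w$ and each $\Pi^+\gamma$. The first is Gaussian in a space of dimension between $m-T+1$ and $m$. The second is Gaussian in a space of dimension at most $T$. Thus
$$
\big|\|w\|-1\big|\le\frac{2\nu}{\sqrt m},\qquad\|\Pi^+\gamma\|\le\frac{2\nu}{\sqrt m}.
$$
The bracketed vectors in (3) therefore form a matrix of Frobenius norm at most $4\nu\sqrt{NT/m}\le4\rho$.

Let $Q_{i,t}=\mathrm{GS}(g_{i,1},\dots,g_{i,t})$. For all $t$ and **all** coefficient vectors $c_i$ simultaneously, we obtain
$$
\Big\|\sum_i(U_iZ_{i,t}-Q_{i,t})c_i\Big\|\le\big(\sqrt{d/m}+5\rho\big)\Big(\sum_i\|c_i\|^2\Big)^{1/2}. \tag{4}
$$

**3) Recovering the coefficients.** We now drop the conditioning on the holdout matrices. Fix $(i,t)$ and omit these indices. No estimate before round $t$ uses $W$, so $Q$ is independent of $W$. Hence $W^\top Q$ has full column rank almost surely, and by the singular value inequality its singular values lie in $1\pm\nu/\sqrt h$. The matrix $E=Q^\top WW^\top Q-I$ then satisfies
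$$
\|E\|_F\le3\nu\sqrt{T/h}=3\rho/\sqrt N\le1/4 .
$$

Gram–Schmidt on $W^\top g_1,\dots,W^\top g_t$ gives the same vectors as Gram–Schmidt on the columns of $W^\top Q$. Indeed, the two sequences generate the same nested spans with the same orientations. So $W^\top Q=VR$, where $R$ is upper triangular with positive diagonal and $R^\top R=I+E$.

We claim that $\|R-I\|_F\le\|E\|_F$. For $\lambda\in[0,1]$, write the upper Cholesky factor of $I+\lambda E$ as $I+X_\lambda$. Then
$$
X_\lambda+X_\lambda^\top=\lambda E-X_\lambda^\top X_\lambda .
$$
Since $X_\lambda$ is triangular, $x=\|X_\lambda\|_F$ satisfies $\sqrt2\,x\le\|E\|_F+x^2$. This excludes $x=0.4$. As $X_0=0$ and $X_\lambda$ is continuous, we always have $x<0.4$. The claim follows from $\sqrt2-0.4>1$.

Put $a=Q^\top g_t$, so that $g_t=Qa$. The server's coefficient vector is $c=V^\top W^\top g_t=Ra$. Consequently,
$$
\|c-a\|\le\frac{3\rho}{\sqrt N}\|g_t\|. \tag{5}
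$$

**4) Combining the bounds.** Fix $t$, and let $A^2=\sum_i\|g_{i,t}\|^2$. We have
$$
\widehat g_{i,t}-g_{i,t}=(U_iZ_{i,t}-Q_{i,t})c_i+Q_{i,t}(c_i-a_i).
$$
By (4), (5) and Cauchy–Schwarz, the sum over $i$ has norm at most
$$
\Big[\big(\sqrt{d/m}+5\rho\big)(1+3\rho)+3\rho\Big]A\le(1+12\rho)\sqrt{d/m}\,A .
$$
Finally,
$$
(1+12\rho)^2\frac dm\le\frac{(1+\eta/5)^2}{(1-\eta/4)\alpha}\le\frac{1+\eta}{\alpha}.\qquad\blacksquare
$$

## B. Proof of Theorem 2

**1) Descent.** Write the update as $\theta^{(t+1)}=\theta^{(t)}-(\nabla F(\theta^{(t)})+e_t)/L$. Smoothness gives
$$
F(\theta^{(t+1)})\le F(\theta^{(t)})-\frac{\|\nabla F(\theta^{(t)})\|^2}{2L}+\frac{\|e_t\|^2}{2L}.
$$
Summing over rounds,
$$
\frac1T\sum_t\|\nabla F(\theta^{(t)})\|^2\le\frac{2L\Delta}T+\frac1T\sum_t\|e_t\|^2 . \tag{6}
$$

**2) Part (a).** The iterates are functions of earlier estimates, so Theorem 1 applies. Let $\xi_{i,t}=g_{i,t}-\nabla f_i(\theta^{(t)})$, and let $\bar\xi_t$ be their average over nodes. Use the inequality
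$$
\|x+y\|^2\le(1+\eta)\big(\|x\|^2+\|y\|^2/\eta\big)
$$
twice. On the event of Theorem 1, this gives
$$
n\|e_t\|^2\le\frac1N\sum_i\|\nabla f_i(\theta^{(t)})\|^2+Y_t,\qquad
Y_t=\frac1{\eta N}\sum_i\|\xi_{i,t}\|^2+\frac{2n}\eta\|\bar\xi_t\|^2 .
$$
By Assumption 2, the first term is at most $\zeta^2+(1+B^2)\|\nabla F(\theta^{(t)})\|^2$. By Assumption 3 and $n\le N$, we have $\mathbb EY_t\le3\sigma^2/(\eta H)$. Markov's inequality bounds the time average of $Y_t$ by $3\sigma^2/(\eta\delta H)$, except with probability $\delta$. Substitute into (6) and rearrange.

**3) Part (b).** A cyclic assignment gives every coordinate $r$ owners and every node $\alpha d$ coordinates. For any such assignment,
$$
\sum_iP_i=rI,\qquad\sum_i(P_i-\alpha I)^2=r(1-\alpha)I .
$$
The deviations $v_i=\nabla f_i-\nabla F$ sum to zero. Hence $e_t=r^{-1}\sum_i(P_i-\alpha I)v_i$, and
$$
\|e_t\|^2\le\frac{1-\alpha}{r}\sum_i\|v_i\|^2\le\frac{1-\alpha}\alpha\big(\zeta^2+B^2\|\nabla F(\theta^{(t)})\|^2\big).
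$$
Substitute into (6), and use $\frac\alpha{1-\alpha}=\frac1{1-\alpha}-1$. $\blacksquare$

## C. Proofs of the Lower Bounds

**Lemma 1 (Adaptive measurements).** *Let $a$ be uniform on the unit sphere of $\mathbb R^d$, and let $0<d'<d$. A randomized procedure adaptively chooses at most $d-d'$ vectors and observes their inner products with $a$. Then the squared distance from $a$ to their span is at least a random variable $Y\in[0,1]$ with $\mathbb EY=d'/d$ and $\operatorname{Var}Y\le2d'/d^2$.*

*Proof.* Orthonormalize the chosen vectors, and pad them to exactly $d-d'$. Given the earlier observations, the unobserved component of $a$ is uniform on a sphere in the orthogonal complement. The successive observations therefore have the law of the first $d-d'$ coordinates of $a$. The remaining squared norm has law $\mathrm{Beta}(d'/2,(d-d')/2)$, which satisfies the stated moment bounds. $\blacksquare$

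### C.1. Proof of Theorem 3

**1) The losses.** Put $G=\sqrt\varphi/p$ and $D=2G/(L\sqrt\beta)$. Draw $a$ uniformly from the sphere of radius $D$. Define the Huber function $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(t)=\min\{Lt,G\}$. Let
$$
f_i(\theta)=\psi\big(\|\Pi_i(\theta-a)\|\big),
$$
where the orthogonal projectors $\Pi_i$ are chosen as follows.

In cases (a) and (b), take $\Pi_i=I$ for $i$ in a set $S$ of $pN$ nodes, and $\Pi_i=0$ otherwise. In (a), $S$ consists of the first $s$ nodes. In (b), it is the complement of the given set of $r$ nodes.

In case (c), independently draw for each coordinate $j$ a uniform set $S_j$ of $N-r$ nodes. Let $\Pi_i$ project onto the coordinates $j$ with $i\in S_j$.

In all cases, $\frac1N\sum_i\Pi_i=pI$. Each $f_i$ is convex, $L$-smooth and minimized at $a$. Also, $F(0)-\inf F\le GD=\Delta$.

**2) Gradients and heterogeneity.** Let $v=\theta-a$ and $b=\min\{L\|v\|,G\}$. Then $\|\nabla f_i\|\le b$. For $v\ne0$,
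$$
\langle\nabla F,v\rangle\ge\frac1N\sum_i\|\Pi_iv\|^2\min\{L,G/\|v\|\}=p\,b\,\|v\|.
$$
Thus $\|\nabla F\|\ge pb$. In particular,
$$
\|\theta-a\|\ge G/L\quad\Longrightarrow\quad\|\nabla F(\theta)\|^2\ge\varphi. \tag{7}
$$
The mean of $\|\nabla f_i\|^2$ is $pb^2$ in cases (a) and (b), and at most $b^2$ in case (c). In every case it is at most $np^2b^2$. Hence
$$
\frac1N\sum_i\|\nabla f_i-\nabla F\|^2-B^2\|\nabla F\|^2\le(n-1-B^2)p^2b^2\le\zeta^2,
$$
because $0\le p^2b^2\le\varphi$. This proves Assumption 2.

**3) A blind subspace.** Condition on the ownership and the $\Pi_i$, which are independent of $a$. We find a subspace $\mathcal K$ of dimension at least $\beta d$ on which every $P_i\Pi_i$ vanishes.

In (a), take $\mathcal K=\bigcap_{i\in S}\ker P_i$. Its dimension is at least $(1-s\alpha)d$. In (b), take the span of the given coordinates.

For the remaining claims, consider any coordinate-aligned ownership with $\alpha N=r$. There are at most $rd$ owner–coordinate pairs. So at least $d/(r+1)$ coordinates have at most $r$ owners. By pigeonhole, some set $O$ of $r$ nodes contains all the owners of at least $d/\big((r+1)\binom Nr\big)$ coordinates. This proves the last assertion in (b).

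In (c), let $\mathcal K$ be spanned by those coordinates in this collection for which $S_j$ is the complement of $O$. On $\mathcal K$, the projector $\Pi_i$ vanishes for $i\in O$, and $P_i$ vanishes for $i\notin O$. The dimension of $\mathcal K$ is binomial with mean at least $2\beta d$. By Chebyshev's inequality, it is at least $\beta d$ except with probability $2/(\beta d)$.

In all three cases, each $\Pi_i$ acts on $\mathcal K$ as either zero or the identity.

**4) Each query reveals one number.** Give the algorithm the component of $a$ orthogonal to $\mathcal K$. It then knows $P_i\Pi_i(\theta-a)$ for every $i$ and $\theta$. Given also $\langle\theta,a\rangle$, it knows
$$
\|\theta-a\|^2=\|\theta\|^2-2\langle\theta,a\rangle+D^2 .
$$
This determines the norm of the $\mathcal K$-component of $\theta-a$, and hence every $\|\Pi_i(\theta-a)\|$. All loss values and owned gradients are therefore determined.

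The run can thus be simulated with at most $(1-\beta/2)d$ linear measurements of $a$, and every query point lies in their span. Apply Lemma 1 with $d'=\lceil\beta d/2\rceil$, followed by Chebyshev's inequality. Except with probability $8/d'\le16/(\beta d)$, the distance from $a$ to this span is at least $D\sqrt\beta/2=G/L$. Then (7) applies to every query.

The total failure probability is at most $18/(\beta d)\le1/4$. Averaging over the random instance yields a fixed instance with the same guarantee. $\blacksquare$

### C.2. Proof of Theorem 4

**1) The losses.** Let $\bar P=\frac1N\sum_iP_i$. Let $\mathcal E$ be the span of its eigenvectors with eigenvalue at most $\alpha'$. Since $\operatorname{tr}\bar P\le\alpha d$, we have $\dim\mathcal E\ge(1-\alpha/\alpha')d$. We may assume $0<NJ<\dim\mathcal E$, as the claim is otherwise trivial.

Draw $w$ uniformly from the sphere of radius $\sqrt\varphi$ in $\mathcal E$. Let $v\in\mathcal E$ solve $(I-\bar P)v=w$, and define
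$$
f_i(\theta)=\frac L2\|\theta\|^2-\langle(I-P_i)v,\theta\rangle .
$$
Then $\nabla F=L\theta-w$ and $F(0)-\inf F=\varphi/(2L)$. The mean-square heterogeneity is
$$
v^\top(I-\bar P)v-\|w\|^2\le\varphi\Big(\frac1{1-\alpha'}-1\Big)=\zeta^2 .
$$

**2) What the queries reveal.** The owned gradients $P_i\nabla f_i=LP_i\theta$ carry no information. The loss values give $N$ linear measurements of $w$ per query. Their average is $\langle w,\theta\rangle$, so the projection of $\theta$ onto $\mathcal E$ lies in the span of the measurement vectors.

Consequently, at every query, $\|\nabla F(\theta)\|$ is at least the distance from $w$ to the span of all $NJ$ measurement vectors. By Lemma 1, this squared distance is at least $\varphi Y$, where $\mathbb E(1-Y)=NJ/\dim\mathcal E$. Markov's inequality completes the proof. $\blacksquare$
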